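# From Competitive Search Trees to No-Regret Search Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online binary search trees that are measured against a changing tree. Regret minimization matches the search cost of a fixed tree up to a factor $1+\varepsilon$, but pays a price polynomial in the number of keys $n$ whenever that tree changes. Competitive trees follow any changing tree, but multiply its entire cost by the competitive ratio. We show that the competitive ratio needs to multiply only the rotations.

We give a black-box reduction that turns any $c$-competitive online tree into a randomized one whose expected cost is at most
$$(1+\varepsilon)S+2^{O(1/\varepsilon^2+\log^* c)}\,c\,(R+n)$$
against every offline tree with search cost $S$ and $R$ rotations. Unconditionally, we obtain an online tree with ratio $1+o(1)$, on every time interval, against every offline tree with $R+n\le S/(\log\log n)^{1+\delta}$, for any fixed $\delta>0$. We also show that the existence of a dynamically optimal randomized tree is equivalent to a no-regret version of the same statement.

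## 1 Introduction

In the tree update problem, a player keeps $n$ keys in a binary search tree (BST) and serves requests that she does not know in advance. She pays for the nodes on each search path and for each rotation. The problem has been studied in two ways.

Online learning compares the player with a fixed tree and asks for the exact leading constant. Blum, Chawla and Kalai [BCK03] and Kalai and Vempala [KV05] attain ratio $1+\varepsilon$. Hazan and Seshadhri [HS07] attain it on every long interval of time, as a step from static towards dynamic optimality. Competitive analysis compares the player with a tree that rotates freely. There the best published ratio is $O(\log\log n)$ [DHIP07], and Sleator and Tarjan [ST85] conjectured that a constant is possible.

Neither approach gives a sharp guarantee against a tree that drifts. Suppose the offline tree makes one rotation per request and finds the requested keys at average depth $\sqrt{\log n}$. Rotations are a vanishing fraction of its cost, so one would hope to learn this tree with vanishing relative regret. However, it is never static, so bounds on adaptive regret do not apply. Competitive analysis promises only $O(\sqrt{\log n}\,\log\log n)$ per request.

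In this paper we show that such trees can be learned. In the example, our algorithm pays $(1+o(1))\sqrt{\log n}$ per request, including its own rotations. More generally, we reduce no-regret learning of changing trees to competitive analysis, with almost no loss in the price of a rotation.

### 1.1 Our Results

We use the cost model of [ST85]. Let $d_X(a)$ be the depth of key $a$ in the BST $X$, where the root has depth 1. In round $t$ an algorithm $\mathcal A$ holds a BST $X_t$ on $[n]$ and receives a key $a_t$. It pays $d_{X_t}(a_t)$, and then performs rotations at cost 1 each. The requests are chosen obliviously. We write $\mathrm{cost}_I(\mathcal A)$ for the total cost in a time interval $I$.

A *comparator* on $I$ is any sequence of BSTs $(Q_t)_{t\in I}$, chosen with knowledge of the requests. Its search cost is $S=\sum_{t\in I}d_{Q_t}(a_t)$, and $R$ is the number of rotations needed to move along the sequence.

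**Definition 1.** *For $\alpha,\beta\ge1$, an online algorithm $\mathcal A$ is $(\alpha,\beta)$-competitive if for every request sequence, every interval $I$ and every comparator on $I$,*
$$\mathrm E[\mathrm{cost}_I(\mathcal A)]\le \alpha S+\beta(R+n).$$

Competitive ratio $c$ corresponds to $\alpha=\beta=c$. Adaptive regret concerns $\alpha=1+\varepsilon$ and comparators with $R=0$. Logarithms are in base 2, and all hidden constants are absolute.

**Theorem 2.** *For every $0<\varepsilon\le1$, any $(\alpha,\beta)$-competitive algorithm can be transformed into a randomized $(1+\varepsilon,\beta')$-competitive algorithm, where*
$$\beta'=2^{O(1/\varepsilon^2+\log^*\alpha)}\,(\beta+\log\alpha).$$
*The same holds if both the hypothesis and the conclusion are restricted to intervals starting at round 1.*

The transformation uses the given algorithm as a black box and does not know $S$, $R$ or the horizon. For fixed $\varepsilon$ it adds $\mathrm{poly}(n)$ real-number operations per request. Some dependence on $\varepsilon$ is necessary, and so is randomization.

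**Theorem 3.** *Let $n\ge2$. Every $(1+\varepsilon,\beta)$-competitive algorithm has $\beta=\Omega(1/\varepsilon)$. No deterministic algorithm is $(\alpha,\beta)$-competitive with $\alpha<4/3$.*

We do not know whether the dependence on $1/\varepsilon$ in Theorem 2 can be made polynomial.

### 1.2 Techniques

One rotation can change the depths of almost all keys, so the comparator does not seem to move slowly. We find coordinates in which it does. Give each key a weight that decays exponentially with its depth in the comparator. Take any other BST, which we call the *skeleton*, and record at each of its nodes how the weight divides among the left subtree, the key and the right subtree. We show that a rotation of the comparator changes these branching probabilities by only $O(1/\varepsilon)$ in total, whatever the size or shape of the skeleton. Online gradient descent can therefore track them.

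Learning has an overhead at each visited skeleton node, and it starts afresh at nodes that are rotated. So the skeleton needs short search paths and few rotations. We obtain one by running the competitive algorithm on a sparse random sample of the requests.

Three further steps are needed. First, we repeatedly shortcut the paths of the skeleton until $\alpha$ is a constant. Second, we turn the learned probabilities into a BST that loses only a factor $1+\varepsilon$ in depth and is cheap to update. For this we keep, at each skeleton node, a bounded list of finished subtrees that can be merged with other such lists. Third, this conversion loses an additive constant per search, which matters for shallow keys. We remove that loss by caching the sampled keys and learning the top of the tree separately.

### 1.3 Relation to previous work

Against a fixed tree, [KV05] obtain regret $O(n\sqrt{nT})$ over $T$ requests. On every interval, [HS07] obtain $O(nT^{3/4}\log^{1/4}T+n\sqrt{nT})$. Daniely and Mansour [DM19] show, for general metrical task systems, that a competitive ratio and low regret against fixed states can hold simultaneously. Charging the comparator more for movement than for service is known as *unfair* competitive analysis [BB00, BCNS12]. For trees, these methods treat each change of the comparator as a complete restart, at a price polynomial in $n$. Their dependence on $\varepsilon$ is better than ours.

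Tango trees are $O(\log\log n)$-competitive [DHIP07]. The same ratio was recently proved for Greedy [Lew26], and nearly the same for splay trees [CHH+26]. Georgakopoulos [Geo04] compares splay trees with a class of dynamic balanced trees, up to constant factors. Competing with trees that make one rotation per access is already as hard as dynamic optimality [Tor26]. None of these results has leading constant $1+\varepsilon$. We do not improve the ordinary competitive ratio, but any improvement of it carries over through Theorem 2.

Several of our tools are known. Weights defined by depths in the comparator come from [ST85]. The fact that a rotation shifts depths uniformly on a few key intervals is central in [CHH+26]. Postponing rotations is due to Lucas [Luc88]. Updating on randomly chosen rounds appears in [AK02, CLS05, HS07], and the tracking analysis of gradient descent is Zinkevich's [Zin03]. Section 4 adapts the preferred paths of [DHIP07] and Wilber's alternation bound [Wil89] to a moving reference tree, and reuses balanced subtrees as in [Ryt03].

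## 2 Applications

**Learning a drifting tree.** A fixed balanced tree is $(\lceil\log(n+1)\rceil,1)$-competitive. Applying Theorem 2 to it gives the following.

**Theorem 4.** *For $n\ge4$ and $0<\varepsilon\le1$, there is a randomized online BST $\mathcal A$ such that on every interval $I$ and against every comparator,*
$$\mathrm E[\mathrm{cost}_I(\mathcal A)]\le(1+\varepsilon)S+2^{O(1/\varepsilon^2+\log^*n)}(R+n)\log\log n .$$

Take $\varepsilon=(\log\log\log n)^{-1/3}$ and let $n$ grow. The price of a rotation is then $(\log\log n)^{1+o(1)}$. So, for any fixed $\delta>0$, the cost is at most $(1+o(1))S$ whenever $R+n\le S/(\log\log n)^{1+\delta}$. Against trees that make $O(1)$ rotations per request, the factor $\log\log n$ of competitive analysis is replaced, on intervals of length at least $n$, by an additive $(\log\log n)^{1+o(1)}$ per request.

**Dynamic optimality as a no-regret statement.** Let OPT be the minimum of $S+R$ over comparators on the whole sequence. Call an online BST *dynamically optimal* if its expected cost is $O(\mathrm{OPT}+n)$ for all $n$ and all sequences.

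**Theorem 5.** *The following are equivalent.*

1. *There is a dynamically optimal randomized online BST.*
2. *For every $\varepsilon>0$ there are a constant $\beta_\varepsilon$, independent of $n$, and a randomized online BST whose expected cost on every sequence is at most $(1+\varepsilon)S+\beta_\varepsilon(R+n)$ for every comparator.*

The first statement implies the second by the last sentence of Theorem 2, and the converse is immediate.

The proof of Theorem 3 shows that, for each fixed $\delta>0$, comparators with $R\le\delta S$ force a ratio bounded away from 1. Hence, if the dynamic optimality conjecture holds, the threshold for vanishing relative regret on long sequences is exactly $R=o(S)$. Theorem 4 locates this threshold unconditionally, up to a factor $(\log\log n)^{1+o(1)}$.

## 3 The first step

Theorem 2 combines two reductions, proved in Sections 4 and 5.

**Lemma 6.** *There is an absolute constant $C$ such that any $(\alpha,\beta)$-competitive algorithm can be transformed into a $(C\log2\alpha,\;C(\beta+\log2\alpha))$-competitive one.*

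Fix an absolute constant $\alpha_0$ such that $C\log2\alpha\le\alpha/2$ for all $\alpha>\alpha_0$.

**Lemma 7.** *Any $(\alpha_0,\beta)$-competitive algorithm can be transformed into a $(1+\varepsilon,\;2^{O(1/\varepsilon^2)}\beta)$-competitive one.*

*Proof.* (Theorem 2) Apply Lemma 6 until the first parameter is at most $\alpha_0$. This takes $k=O(\log^*\alpha)$ applications, after which the second parameter is at most $(C+1)^k(\beta+\log2\alpha)$. Then apply Lemma 7.

Both reductions use their hypothesis only through Lemma 9 below. For an interval starting at round 1, they use it only on an interval starting at round 1. This gives the last sentence of the theorem. □

The rest of this section develops the tools that the two reductions share.

### 3.1 A lazy skeleton

The keys in the subtree of a node $k$ form an interval $J(k)$, its *subtree interval*. A rotation replaces exactly one member of the family of subtree intervals.

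A *bracketing* of a key interval $g$ is a full binary tree whose leaves are the keys of $g$, in order. Its *brackets* are the leaf sets of its nodes, including the singletons.

**Lemma 8.**

1. *If a BST $X$ has $m$ subtree intervals that a BST $X'$ on the same keys lacks, then $2m$ rotations suffice to turn $X$ into $X'$.*
2. *A bracketing of $g$ determines a BST on $g$ in which the depth of $a$ is at most the number of brackets containing $a$. Its subtree intervals are $g$ and the intervals $[i+1,j]$, for brackets $[i,j]$ with $i<j$.*

*Proof.* Assign each key to the smallest interval that contains it and is a subtree interval of both trees. This divides the keys into *parts*. In either tree a part is connected, and only its top node has a common interval. A part with $p$ nodes can be rotated into a right path in at most $p-1$ steps, and so into any shape in at most $2(p-1)$ steps. These rotations do not change the intervals of nodes in other parts. The numbers $p-1$ sum to $m$.

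For the second statement, label each internal node by the smallest leaf below its right child. Make the resulting BST the right subtree of a new root $\min g$. □

Divide time into *blocks* of $K$ rounds. Independently in each block, choose a uniformly random round and call its request the *sample* of the block.

**Lemma 9.** *Given an $(\alpha,\beta)$-competitive algorithm, one can maintain online a BST $\Gamma$, the skeleton, with the following properties.*

1. *$\Gamma$ changes only at the end of a block, when a set of* touched *keys is rearranged. This set contains the sample and is closed under ancestors. Untouched keys keep their subtrees.*
2. *For an interval $I$, let $Z$ be the total size of the sets touched in $I$. Let $V_t=d_\Gamma(a_t)$ and $V=\sum_{t\in I}V_t$. For every comparator on $I$,*
$$\max\{\mathrm E V,\;K\,\mathrm E Z\}\le\alpha S+4K\beta(R+n).$$

*Proof.* Simulate the given algorithm $\mathcal A$ on the samples. Suppose it serves a sample $a$ in the tree $X$. Among the parts of the pair $(\Gamma,X)$, touch those whose common interval contains $a$, and give them the shape they have in $X$. This gives the first property.

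Let $\Phi\in[0,n]$ count the subtree intervals of $\Gamma$ that $X$ lacks. At most $d_X(a)$ parts are touched, and a touched part of size $p$ lowers $\Phi$ by $p-1$. A rotation of $\mathcal A$ raises $\Phi$ by at most 1. So the total size $Z_0$ of the touched sets of the blocks contained in $I$ is at most $n$ plus the cost of $\mathcal A$ on their samples.

Restrict the comparator to the sampled rounds of these blocks. It makes at most $R$ rotations and has expected search cost at most $S/K$. Hence $\mathrm EZ_0\le\alpha S/K+2\beta(R+n)$.

During a block, $\Gamma$ is independent of that block's sample, and the search path of the sample is touched. So these blocks contribute at most $K\,\mathrm EZ_0$ to $\mathrm EV$. At most two other blocks meet $I$. They add at most $2n$ to $Z$ and at most $2Kn$ to $V$. □

The skeleton is only simulated. Its searches and rotations are not part of our cost.

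### 3.2 A rotation is a small change

For a BST $Q$ and $0<\varepsilon\le1$, give key $k$ the weight
$$w(k)=2^{-(1+\varepsilon)d_Q(k)},$$
and extend $w$ additively to sets. A key interval $g$ lies in the subtree of its shallowest key $r$. That subtree has at most $2^j$ keys $j$ levels below $r$, so
$$w(g)\le \frac{w(r)}{1-2^{-\varepsilon}}\le\frac2\varepsilon\,w(r).\tag{1}$$

Now consider any forest of BSTs on disjoint key intervals. A search that visits a node $k$ takes one of three *directions*: left, here or right. Let $q^k$ be the distribution on directions that is proportional to the weights of the left subtree of $k$, of $k$ itself, and of its right subtree. If the search for $a$ in the tree on $g$ takes direction $i_k$ at node $k$, then
$$\sum_{k\text{ on the path}}\log\frac1{q^k_{i_k}}=\log\frac{w(g)}{w(a)}.\tag{2}$$

**Lemma 10.** *For every forest, one rotation of $Q$ changes the vectors $q^k$ by at most $1000/\varepsilon$ in $\ell_1$ norm, summed over all $k$.*

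*Proof.* Suppose $x$ is rotated above its parent $y$. Let $w'$ be the new weights, let $\mu=w(y)$, and let $H$ be the subtree interval of $y$ in $Q$. The *corners* are $x$, $y$ and the at most two keys adjacent to $H$. The keys adjacent to $H$ are ancestors of $y$. So every corner has weight at least $\mu/4$ under both $w$ and $w'$.

The ratio $w'/w$ lies in $[1/4,4]$, equals 1 outside $H$, and is constant on every interval that contains no corner. Thus $q^k$ changes only if $k$ is on the forest path to a corner. Put $\Delta(A)=\sum_{k\in A}|w'(k)-w(k)|$ and $\Delta=\Delta([n])$. By (1), $\Delta\le3w(H)\le6\mu/\varepsilon$.

Fix a corner $z$ that belongs to the forest. Let $J_1\supset\dots\supset J_m$ be the subtree intervals on its path, and let $J_{m+1}=\{z\}$. Write $W_i=w(J_i)$ and $W_i'=w'(J_i)$. At the $i$-th node, the two directions that do not lead to $z$ correspond to two sets $A$ that partition $J_i\setminus J_{i+1}$. For each of them,
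$$\Big|\frac{w'(A)}{W'_i}-\frac{w(A)}{W_i}\Big|\le\frac{\Delta(A)}{W_i'}+\frac{w(A)\Delta}{W_iW_i'}\le\frac{4\Delta(A)}\mu+\frac{4\Delta\, w(A)}{W_i^2}.$$
All these sets are disjoint, and
$$\sum_i\frac{W_i-W_{i+1}}{W_i^2}\le\sum_i\Big(\frac1{W_{i+1}}-\frac1{W_i}\Big)\le\frac1{w(z)}\le\frac4\mu .$$
So the changes in these directions sum to at most $20\Delta/\mu\le120/\varepsilon$. The third direction at most doubles this, and there are at most four corners. □

## 4 Shortcutting via preferred paths

In this section we prove Lemma 6. Use the skeleton with $K=\lceil\alpha\rceil+1$, and put $L=K^2$. We maintain a tree that skips those stretches of a skeleton path on which the request agrees with earlier requests.

A node of $\Gamma$ is *fresh* if no request has visited it since it was last touched. Initially all nodes are fresh. A *switch* is a visit to a non-fresh node in a direction different from that of the previous visit. If the last visit to a non-fresh node went on to a child, the edge to that child is *preferred*.

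Let $s_t$ and $f_t$ be the numbers of switches and of fresh nodes on the path of round $t$. Clearly $\sum_{t\in I}f_t\le n+Z$.

**Claim 11.** $\sum_{t\in I}s_t\le n+O(S+R)$.

*Proof.* Define $q_t^k$ from $Q_t$ and the current skeleton, with $\varepsilon=1$. For each node, at most one switch in $I$ has its previous visit before $I$. Consider any other switch at $k$, in round $t$ and direction $i$. Let the previous visit be in round $t'$ and direction $i'\ne i$. Since $q^k_{t,i}+q^k_{t,i'}\le1$,
$$1\le(1-q^k_{t,i})+(1-q^k_{t',i'})+\|q_t^k-q_{t'}^k\|_1 .$$
Sum this over the switches.

Each visit appears at most twice in the first two terms. By (1), $w([n])\le1$. So by (2) and $1-x\le\log(1/x)$, the visits of round $t$ contribute $O(d_{Q_t}(a_t))$.

The subtree of $k$ does not change between $t'$ and $t$, so the third term is due only to rotations of the comparator. For fixed $k$ these periods are disjoint. By Lemma 10 the third terms sum to $O(R)$. □

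**Segments.** We maintain a collection of downward paths of preferred edges, called *segments*. Any two segments are nested or edge-disjoint. Every preferred edge is a segment. Every longer segment is the concatenation of two segments, its children, which meet at a node called its *junction*.

After a request, cut its skeleton path into *chunks* of $L$ edges, the last possibly shorter. For each chunk build an AVL tree whose leaves are its edges, and make the nodes of these trees segments. Discard all other segments that contain an edge leaving a visited node. At the end of a block, also discard the segments that contain an edge leaving a touched node. These steps preserve the properties above.

The new AVL trees reuse old segments together with their subtrees. We rely on a standard fact [Knu98, Ryt03]: an AVL tree with at most $L$ leaves can be split, and two such trees can be concatenated, by creating $O(\log L)$ nodes and otherwise reusing whole subtrees.

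**Claim 12.** *The chunks of round $t$ can be built with $O\big(f_t+(s_t+1+V_t/L)\log L\big)$ new segments.*

*Proof.* Consider the state just before the request. Suppose $(y,y')$ is preferred and $y$ was last visited in round $t'$. No node in the subtree of $y$ has been touched since then, and every visit to $y'$ passes through $y$. So $y'$ is also non-fresh and was last visited in round $t'$.

It follows that a maximal run of preferred edges on the current path is a subpath of the path of a single earlier round $t'$. Moreover, the run ends at a switch or at $a_t$. So there are at most $s_t+1$ such runs. The path has at most $f_t+s_t$ other edges.

Cut the path at the ends of the runs, at the old chunk boundaries inside them, and at the new chunk boundaries. This gives $O(s_t+1+V_t/L)$ portions. A portion of a run is obtained from an AVL tree of round $t'$ by two splits. The reused subtrees lie inside the run, so they have not been discarded. The other portions are built from scratch, with $O(1)$ nodes per edge. Finally, concatenate the portions of each chunk. □

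**The tree.** A node is *interior* if it is the junction of a segment, or equivalently an inner vertex of one. We define a bracketing $B(x)$ of $J(x)$ for each non-interior node $x$. For each segment $\sigma$ from $x$ down to $z$, we also define bracketings $\mathrm{Left}(\sigma)$ and $\mathrm{Right}(\sigma)$ of the keys of $J(x)$ on the two sides of $J(z)$. Below, $x_l$ and $x_r$ are the children of $x$, and empty terms are omitted.

- If $x$ has no preferred edge, then $B(x)=((B(x_l),x),B(x_r))$.
- Otherwise $B(x)=((\mathrm{Left}(\sigma),B(z)),\mathrm{Right}(\sigma))$, where $\sigma$ is the longest segment starting at $x$ and $z$ is its lower end.
- If $\sigma$ is the edge $(x,x_l)$, then $\mathrm{Left}(\sigma)$ is empty and $\mathrm{Right}(\sigma)=(x,B(x_r))$. Right edges are symmetric.
- If $\sigma$ has upper child $\sigma_1$ and lower child $\sigma_2$, then $\mathrm{Left}(\sigma)=(\mathrm{Left}(\sigma_1),\mathrm{Left}(\sigma_2))$ and $\mathrm{Right}(\sigma)=(\mathrm{Right}(\sigma_2),\mathrm{Right}(\sigma_1))$.

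The lower ends of maximal segments and of non-preferred edges are non-interior, so this is well defined. Our algorithm holds the BST determined by $B(\text{root of }\Gamma)$.

*Proof.* (Lemma 6) Let $e_t$ be the number of segments created or discarded in round $t$. Every non-singleton bracket belongs to a segment or to a non-interior node, and each of these owns at most two.

We first count rotations. The brackets of a segment do not change while it exists. The brackets of a node $x$ appear, change or disappear only if $x$ is touched, or if a segment with top or junction $x$ is created or discarded. By Lemma 8, we make $O(Z+\sum_{t\in I}e_t)$ rotations.

Next we count the brackets that contain $a_t$. If such a bracket belongs to a segment, then the request visits the top of the segment but not its lower end. That segment is discarded in this round. If the bracket belongs to a non-interior node, then this node is on the path. It is either the end of a chunk or becomes the junction of a new segment. So the search costs $O(1+V_t/L+e_t)$.

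At most $2n$ segments exist at any time, so discards exceed creations by at most $2n$. By Claims 11 and 12, and since $|I|\le S$, the total cost is
$$O\big(Z+(S+R+n+V/L)\log L\big)=O\big(Z+V/K+(S+R+n)\log K\big).$$
By Lemma 9, $\mathrm E[Z+V/K]=O(S+\beta(R+n))$. This proves the lemma. □

## 5 Incorporating online gradient descent

We now prove Lemma 7. We may assume that $1/\varepsilon$ is an integer and at least 6. It suffices to obtain ratio $1+O(\varepsilon)$ and then rescale $\varepsilon$.

### 5.1 From branching probabilities to trees

A *piece* is a bracketing $B$ together with a positive *mass* $m(B)$. Let $h_B(a)$ be the number of edges from the root of $B$ to the leaf $a$. The *score* of $a$ is
$$h_B(a)+(1+\varepsilon)\log\frac1{m(B)} .$$

We use the construction of Gilbert and Moore [GM59]: for positive $p_1,\dots,p_k$ summing to 1, there is a full binary tree whose $i$-th leaf is at most $\log(1/p_i)+2$ edges from the root. A proof is included in Appendix A.

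To *fuse* adjacent pieces of masses $m_1,\dots,m_k$, place them at the leaves of this tree, with $p_i$ proportional to $m_i^{1+\varepsilon}$. Give the result the mass
$$m=\Big(4\sum_i m_i^{1+\varepsilon}\Big)^{1/(1+\varepsilon)} .$$
The $i$-th piece moves down by at most $(1+\varepsilon)\log(m/m_i)$ levels. So *fusing never increases a score*. It may increase the total mass, but this can be controlled.

**Lemma 13.** *Let $M=2^{1+32/\varepsilon^2}$. In any list of adjacent pieces of total mass at most 1, one can fuse disjoint runs of pieces so that at most $M$ pieces remain, with total mass at most $1+\varepsilon$.*

*Proof.* Sort the masses as $m_1\ge m_2\ge\cdots$, padded with zeros, and let $\theta=1/(1+\varepsilon)$. For $j\ge1$, consider keeping the $2^j-1$ heaviest pieces and fusing each of the at most $2^j$ runs formed by the others. Let $G_j$ be the total mass of the fused pieces. By concavity and then subadditivity of $x^\theta$,
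$$G_j\le 2^{j(1-\theta)}\Big(4\sum_{l\ge j}2^l\,m_{2^l}^{1+\varepsilon}\Big)^\theta\le4\sum_{l\ge j}2^{-(l-j)(1-\theta)}\,2^lm_{2^l}.$$
The masses are sorted, so $\sum_{l\ge1}2^lm_{2^l}\le2$. Also $1-2^{-(1-\theta)}\ge\varepsilon/4$. Hence $\sum_{j\ge1}G_j\le32/\varepsilon$, and some $j\le32/\varepsilon^2$ has $G_j\le\varepsilon$. □

Now take a BST on a key interval $g$, with a positive distribution $\pi^k$ on the three directions at each node $k$. Working bottom-up, we compute for each $k$ a list $F_k$ of at most $M$ pieces that partition $J(k)$ and have total mass at most 1.

1. Concatenate the list of the left child, the single leaf $k$ with mass 1, and the list of the right child. Multiply their masses by the respective coordinates of $\pi^k$.
2. Apply Lemma 13, and divide all masses by $1+\varepsilon$.

At the root, fuse the whole list into one bracketing. The BST it determines is the *output tree* of $g$.

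**Claim 14.** *Suppose the search for $a$ in the given BST visits $v$ nodes and takes direction $i_k$ at node $k$. Let $\Lambda=\sum_k\log(1/\pi^k_{i_k})$. Then the depth of $a$ in the output tree is at most $3+(1+\varepsilon)(\Lambda+2\varepsilon v)$.*

*Proof.* The score of $a$ starts at 0. At node $k$ it grows by at most $(1+\varepsilon)(\log(1/\pi^k_{i_k})+\log(1+\varepsilon))$. The final piece $B$ has $m(B)^{1+\varepsilon}\le4$, so $h_B(a)$ exceeds the score by at most 2. Lemma 8 adds one more level. □

Each node creates at most $2M$ non-singleton brackets, and $F_k$ depends only on the subtree of $k$. This is what makes the output tree cheap to update.

### 5.2 The algorithm

Set
$$N=\frac{2^{1/\varepsilon^2}}{\varepsilon^2},\qquad\rho=\frac\varepsilon{M+N},\qquad\eta=\frac{\varepsilon^3}N,\qquad K=\Big\lceil\frac{N^2}{\varepsilon\rho\eta}\Big\rceil .$$
Maintain the skeleton $\Gamma$ with block length $K$, and group the blocks into *phases* of $N$ blocks. The *cache* consists of the samples of the completed blocks of the current phase. It has fewer than $N$ keys, and it divides the other keys into at most $N$ intervals, called *gaps*.

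The restriction of $\Gamma$ to a gap $g$ is the BST on $g$ that inherits the ancestor relation of $\Gamma$. In it, the subtree interval of $k$ is $J(k)\cap g$. We call the collection of these restrictions *the forest*. A search for $a_t$ in the forest visits at most $V_t$ nodes.

Each key $k$ holds a distribution $\pi^k$, initially uniform, from the set $\mathcal D$ of distributions that give each direction probability at least $\varepsilon$. The algorithm also holds a *top tree*, which is a BST on the cache. Its actual tree is the top tree with the output tree of each gap attached in its place. For a top tree $Y$, let $Y(a)$ be the number of its nodes visited in a search for $a$.

**Algorithm 1** (round $t$)

1. Serve $a_t$.
2. With probability $\rho$, independently of everything else, do the following.
   - If $a_t$ is not cached, then at each node $k$ of its forest path, with direction $i_k$, replace $\pi^k$ by the Euclidean projection of $\pi^k-\eta\nabla\log(1/\pi^k_{i_k})$ onto $\mathcal D$. Recompute the lists on this path.
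   - Multiply the weight of each top tree $Y$ by $e^{-\eta Y(a_t)/N}$. Draw a new top tree with probability proportional to its weight.
3. If a block ends, update $\Gamma$ and the cache. Let $U$ be the set of keys touched so far in that block's phase, and recompute the lists of the uncached keys of $U$. Give every BST on the new cache weight 1, and draw the top tree uniformly.
4. Rotate to the tree defined by the new state.

In step 3, the set $U$ contains both the old cache and the new cache. A key outside $U$ has no descendant in $U$. So its subtree in the forest is unchanged, and its list remains valid.

### 5.3 Analysis

We may assume that $I$ is a union of whole phases. Otherwise extend it by at most $2NK$ rounds, padding the requests if necessary, and keep the comparator fixed on the added rounds. This increases $S$ by at most $2NKn$, which our bound absorbs. Define
$$\mathcal E=\varepsilon S+N^2K\beta(R+n).$$
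Since $N^2K=2^{O(1/\varepsilon^2)}$, it suffices to bound the expected cost by $S+O(\mathcal E)$. By Lemma 9,
$$\varepsilon\,\mathrm EV=O(\mathcal E)\qquad\text{and}\qquad\varepsilon K\,\mathrm EZ=O(\mathcal E).\tag{3}$$
Note also that the sizes of the sets $U$ sum to at most $NZ$, and that $I$ has at most $Z$ blocks.

**Claim 15.** *The expected number of rotations is $O(\mathcal E)$.*

*Proof.* By Lemma 8 it suffices to count the subtree intervals that are lost. Step 2 loses at most $2MV_t+M+N$ of them, and it occurs with probability $\rho$. This contributes $O(\varepsilon\,\mathrm EV)$ in expectation. Step 3 loses $O(M(|U|+N))$ intervals, for a total of $O(MNZ)=O(\varepsilon KZ)$. Now use (3). □

For the next two claims, condition on the samples and on the randomness of the given algorithm. The cache and the forest of every round are then fixed, and the coins of step 2 remain independent.

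Call a round a *miss* if $a_t$ is not cached. For a miss, let $g_t$ be the gap of $a_t$ and let $\Lambda_t$ be the sum in Claim 14. Let $w_t$ be the weights defined by $Q_t$.

**Claim 16.**
$$\mathrm E\sum_{\text{misses}}\Lambda_t\le\sum_{\text{misses}}\log\frac{w_t(g_t)}{w_t(a_t)}+O\big(\varepsilon V+\varepsilon KZ+K(R+n)\big).$$

*Proof.* Define $q_t^k$ from $Q_t$ and the current forest, and let it be uniform when $k$ is cached. Put $u_t^k=(1-3\varepsilon)q_t^k+\varepsilon\mathbf 1\in\mathcal D$. Rotations of the comparator are covered by Lemma 10, and changes of the forest affect only keys of $U$. So the path length of these vectors over $I$ satisfies
$$P=\sum_k\sum_t\|u^k_{t+1}-u^k_t\|_1\le1000R/\varepsilon+2NZ .$$

Fix $k$ and drop it from the notation. If round $t$ visits $k$ in the forest and takes direction $i$, let $\ell_t(\pi)=\log(1/\pi_i)$. Otherwise let $\ell_t=0$. These functions are convex, and their gradients on $\mathcal D$ have norm at most $2/\varepsilon$. The coin of round $t$ is independent of $\pi_t$, so
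$$\mathrm E\|\pi_{t+1}-u_t\|^2\le\mathrm E\|\pi_t-u_t\|^2-2\rho\eta\,\mathrm E[\ell_t(\pi_t)-\ell_t(u_t)]+\rho\eta^2\,\mathrm E\|\nabla\ell_t(\pi_t)\|^2 .$$
Replacing $u_t$ by $u_{t+1}$ on the left adds at most $2\|u_{t+1}-u_t\|_1$. The squared distance at the start of $I$ is at most 2. Summing over $t$ and $k$ gives
$$\mathrm E\sum_{\text{misses}}\Lambda_t\le\sum_{t,k}\ell^k_t(u^k_t)+\frac{n+P}{\rho\eta}+\frac{2\eta V}{\varepsilon^2}.$$
At a visit in direction $i$ we have $\ell_t^k(u^k_t)\le\log(1/q^k_{t,i})+6\varepsilon$. The claim follows from (2), from $\eta\le\varepsilon^3$, and from $1/(\rho\eta)\le\varepsilon K/N^2$. □

**Claim 17.** *Let $Y_t$ be the top tree of round $t$. For every block and every BST $Y$ on its cache,*
$$\mathrm E\sum_{t\in\text{block}}Y_t(a_t)\le\sum_{t\in\text{block}}Y(a_t)+3\varepsilon K.$$

*Proof.* There are at most $4^N$ top trees, and $Y(a)/N\in[0,1]$. Since $e^{-x}\le1-x+x^2$ for $x\ge0$, the expected change in round $t$ of the natural logarithm of the total weight is at most $\rho(\eta^2-\eta\,\mathrm EY_t(a_t)/N)$. The expected natural logarithm of the final weight of $Y$ is $-\rho\eta\sum_tY(a_t)/N$. Comparing the two bounds the regret by $N^2\ln4/(\rho\eta)+N\eta K\le3\varepsilon K$. □

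It remains to find a good top tree to compare with. The next lemma is proved in Appendix A. Note that cached keys incur no additive loss.

**Lemma 18.** *For every BST $Q$ and every cache, there is a top tree $Y$ with the following properties.*

1. *$Y(a)\le(1+\varepsilon)d_Q(a)$ for every cached key $a$.*
2. *$Y(a)\le(1+\varepsilon)d_Q(r)+1/\varepsilon$ for every key $a$ in a gap whose shallowest key in $Q$ is $r$.*

*Proof.* (Lemma 7) Call a phase *quiet* if the comparator is constant on it. At most $R$ phases are not quiet. In each block of a quiet phase, let $Y$ be the tree given by Lemma 18. In other blocks let $Y$ be arbitrary. Define $c_t=Y(a_t)$ if $a_t$ is cached, and
$$c_t=Y(a_t)+3+(1+\varepsilon)\log\frac{w_t(g_t)}{w_t(a_t)}$$
if round $t$ is a miss. Combine Claims 14–17, remove the conditioning, and use (3) and $|I|\le S$. This gives
$$\mathrm E[\mathrm{cost}_I]\le\mathrm E\sum_{t\in I}c_t+O(\mathcal E).$$

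Write $d_t=d_{Q_t}(a_t)$. For a miss, let $r$ be the shallowest key of $g_t$. By (1),
$$\log\frac{w_t(g_t)}{w_t(a_t)}\le(1+\varepsilon)(d_t-d_{Q_t}(r))+\log\frac2\varepsilon .$$
We bound the excess of $c_t$ over $(1+\varepsilon)^2d_t$ in four cases.

- *The phase is not quiet.* The excess is $O(N)$ per round. There are at most $RNK$ such rounds, so the total is $O(N^2KR)$.
- *The phase is quiet and $a_t$ is cached.* By Lemma 18 there is no excess.
- *The phase is quiet, the round is a miss, and $d_t>1/\varepsilon^2$.* By Lemma 18 and the last display, the excess is $O(1/\varepsilon)=O(\varepsilon d_t)$.
- *The phase is quiet, the round is a miss, and $d_t\le1/\varepsilon^2$.* The excess is again $O(1/\varepsilon)$, and we show that such rounds are rare.

Fix a key $x$ and a quiet phase. Let $\varphi_j$ be the fraction of the requests in its $j$-th block that are equal to $x$. The expected number of misses on $x$ in the phase is
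$$K\sum_j\varphi_j\prod_{i<j}(1-\varphi_i)\le K .$$
Fewer than $2^{1/\varepsilon^2}=\varepsilon^2N$ keys have depth at most $1/\varepsilon^2$ in the comparator. So the last case contributes $O(\varepsilon NK)$ per phase in expectation, and $O(\varepsilon|I|)$ in all.

Hence $\mathrm E\sum_tc_t\le(1+\varepsilon)^2S+O(\mathcal E)=S+O(\mathcal E)$, as required. □

## A Trees from dyadic cells

A *cell of level $l$* is an open interval $(j2^{-l},(j+1)2^{-l})\subseteq(0,1)$, where $j$ is an integer. We identify it with its binary prefix of length $l$.

**Claim 19.** *Let $C_0<\dots<C_p$ be disjoint cells. There is a full binary tree with leaves $0,\dots,p$ and the following properties.*

1. *The number of internal nodes above leaf $i$ is at most the level of $C_i$.*
2. *If a multiple of $2^{-l}$ lies between $C_{i-1}$ and $C_i$, then the lowest common ancestor of leaves $i-1$ and $i$ has depth at most $l$, where the root has depth 1.*

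*Proof.* Take the trie of the prefixes and contract the nodes that have one child. The first property is clear. For the second, $C_{i-1}$ and $C_i$ do not lie in a common cell of level $l$. So their prefixes agree in at most $l-1$ initial digits. □

The Gilbert–Moore bound follows. Divide $(0,1)$ into consecutive intervals of lengths $p_i$, and choose in each a cell of length at least $p_i/4$.

*Proof.* (Lemma 18) Let $m=1/\varepsilon$. Write the path from the root of $Q$ to a key $k$ as a binary string, with 0 for left and 1 for right. Insert an extra 1 after every $m$ digits, and call the result $e(k)$. Assign to $k$ the point $z(k)$ with binary expansion $0.e(k)1$. It is a multiple of $2^{-l(k)}$, where
$$l(k)=|e(k)|+1\le(1+\varepsilon)d_Q(k).$$
The points of the left and right subtrees of $k$ lie in the cells $e(k)0$ and $e(k)1$, respectively. No key outside the subtree of $k$ has its point in the cell $e(k)$. In particular, $z$ is increasing.

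For any key $r$, the cell $e(r)10^m$ has left end $z(r)$ and contains no point $z(k)$. Indeed, such a key $k$ would be in the right subtree of $r$. But then one of the $m$ digits of $z(k)$ following $e(r)1$ is an inserted 1 or the final 1.

Let the cached keys be $x_1<\dots<x_p$. They leave $p+1$ gaps, some possibly empty. To a nonempty gap with shallowest key $r$, assign the cell $e(r)10^m$, of level at most $(1+\varepsilon)d_Q(r)+1/\varepsilon$. To an empty gap, assign any cell between the points of its neighbors, using 0 and 1 at the two ends. Then $z(x_i)$ lies between the cells of gaps $i-1$ and $i$.

Apply Claim 19, and label the lowest common ancestor of leaves $i-1$ and $i$ by $x_i$. The internal nodes form the required tree $Y$. □

## B Limits of online trees

*Proof.* (Theorem 3) Only the keys 1 and 2 are requested. The comparator uses the two trees that have one of these keys at the root, the other at depth 2, and the remaining keys in a fixed subtree. These trees are one rotation apart.

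Let the requests be independent and uniform. Every online algorithm pays at least $3/2$ per request in expectation. In each window of $m$ requests, let the comparator put the more frequent key at the root. A sum of $m$ independent random signs has expected absolute value at least $\sqrt{m/2}$. So per window the comparator makes at most one rotation and has expected search cost at most $3m/2-\sqrt m/3$. In particular, comparators with $R\le S/m$ force a ratio of $1+\Omega(1/\sqrt m)$.

Now average the guarantee of a $(1+\varepsilon,\beta)$-competitive algorithm over the requests, and let the number of windows grow. This gives
$$\frac{3m}2\le(1+\varepsilon)\Big(\frac{3m}2-\frac{\sqrt m}3\Big)+\beta .$$
For $\varepsilon\le1/18$, take $m=\lfloor1/(9\varepsilon)\rfloor^2$ to get $\beta\ge\sqrt m/6=\Omega(1/\varepsilon)$. For larger $\varepsilon$, use $\beta\ge1$.

Against a deterministic algorithm, always request the deeper of the two keys. This sequence can be fixed in advance. Over $T$ requests the algorithm pays at least $2T$, while one of the two fixed trees pays at most $3T/2$. Letting $T$ grow gives $\alpha\ge4/3$. □
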